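# MixBV: Multi-Draft Block Verification with Non-Identical Drafters

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding accepts more tokens when it uses several drafts and verifies whole blocks. SpecTr-GBV (Lin et al., 2026) states an acceptance-length formula for this combination. It assumes identically distributed drafts and claims optimality only among conditionally independent couplings. We remove both restrictions. Our framework, MixBV, verifies $K$ independent drafts from arbitrary models, is exactly lossless, and selects a draft using probabilities along the drafted paths only. Its first selection rule attains the SpecTr-GBV formula for identical drafters. For arbitrary drafters it attains that formula for their average, up to an explicit factor between $1/2$ and $1$. Its second rule attains half of the optimum over all couplings, for every draft number and block length. It also attains half of the corresponding optimum when distribution modification is forbidden. We prove that $1/2$ is the best possible ratio in both settings, for every $K\ge2$. If each draft model scores only its own draft, the best ratio drops to $1/K$.

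## 1 Introduction

Speculative decoding lets a cheap model propose tokens that a large target model checks in one parallel call, without changing the output distribution (Leviathan et al., 2023; Chen et al., 2023). The number of accepted tokens can be raised by proposing several drafts (Sun et al., 2023), or by verifying a draft as a block (Sun et al., 2024).

SpecTr-GBV (Lin et al., 2026) combines the two ideas. Take $K$ i.i.d. drafts of length $L$ from a model $p$, and a target $q$. Its main theorem gives the expected acceptance length as

$$
\mathrm{Bound}(K)=\sum_{u}q(u)\,\phi_K\!\Big(\frac{p(u)}{q(u)}\Big),\qquad \phi_K(x)=1-(1-\min\{x,1\})^K, \tag{1}
$$

where $u$ ranges over prefixes of length $1,\dots,L$.

Drafts need not be identically distributed. They may come from specialized models, different temperatures or retrieval, and they may have different lengths. This creates an obstacle for block verification. An exact correction step needs the probability that a draft wins against its competitors. That probability depends on how each competitor behaves on paths that were never scored.

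This leads to our question: **how much of the optimal acceptance length can be attained with arbitrary independent drafters, using only the scored paths?**

The answer is one half. The main idea is to inspect the drafts in random order. Each draft is then an exact sample from the mixture of the models not yet used, so tests against that mixture have known probabilities. Our contributions are as follows.

- **An extension of (1) to arbitrary drafters** (Theorem 5.2). We attain (1) for the average draft model, with each term multiplied by at least $\max\{1/2,\,1-4\delta\}$. Here $\delta$ measures disagreement among the drafters and is zero when they coincide.
- **A guarantee against all couplings** (Theorem 5.4). We accept every prefix with exactly half the probability allowed by a universal upper bound, with or without distribution modification.
- **Matching impossibility results** (Theorem 5.5). The ratio $1/2$ cannot be improved. Any ratio independent of $K$ requires the draft models to score one another's drafts.

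## 2 Related Work

Sun et al. (2024) introduced block verification and its greedy variant for one draft. Khisti et al. (2024) decomposed token-level multi-draft verification into selection followed by single-draft verification. Thomas et al. (2026) extended this decomposition to i.i.d. paths and gave a lexicographic selection rule. We use the same two-stage design, and their paper and Lin et al. (2026) are the closest to ours. Traversal Verification and UniVer (Weng et al., 2025; 2026) verify trees from one draft model, with optimality results for a chain and for a single layer, respectively.

Non-identical drafters have been treated token by token (Miao et al., 2024; Khisti et al., 2024; Rowan et al., 2025), and in approximate reward-guided sampling (Rowan and Khisti, 2026). We know of no earlier lossless verifier for them with a block-level approximation ratio independent of $K$ and $L$.

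Several of our ingredients are borrowed. Scoring each sample under every proposal comes from multiple importance sampling (Veach and Guibas, 1995). Using a random order and the mixture of the remaining proposals is scheme N2 of Elvira et al. (2015). Conditioning on the best competing rank comes from priority sampling (Duffield et al., 2007).

Our random-order arguments resemble those for secretary matching (Kesselheim et al., 2013) and contention resolution (Adamczyk and Włodarczyk, 2018), where $1/2$ arises with known marginals. Oblivious contention resolution (Fu et al., 2021) gives lower bounds on selection probabilities without knowing the marginals. Our correction step needs their exact values.

## 3 Preliminaries

### 3.1 Speculative Decoding

Fix a context, a finite vocabulary $\Omega$, a block length $L\ge1$ and a draft number $K\ge2$. A model $p$ specifies a next-token distribution, or *row*, $p(\cdot\mid u)$ for every string $u$. We write $p(u)$ for the probability of the prefix $u$, with $p(\emptyset)=1$. We write $w\preceq u$ if $w$ is a prefix of $u$, possibly empty or equal to $u$. The first $i$ tokens of $Y$ are $Y^i$, and its $i$-th token is $Y^{(i)}$.

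The drafts $X_1,\dots,X_K\in\Omega^L$ are independent, with $X_k\sim p_k$. A shorter draft is padded with a symbol of target probability zero.

A *verifier* produces $\tau\in\{0,\dots,L\}$ and $Y\in\Omega^{L+1}$ such that $Y^\tau$ is a prefix of some draft. The current iteration emits $Y^{\tau+1}$. The rest of $Y$ represents tokens that later iterations will generate. A verifier is:

- **lossless** if $Y\sim q$ for all choices of the models;
- **standard** if, given $(\tau,Y^{\tau+1})$, the rest of $Y$ follows the rows of $q$;
- **on-path** if it computes $(\tau,Y^{\tau+1})$ from the drafts, private randomness, and the rows of $q,p_1,\dots,p_K$ at prefixes of the drafts;
- **own-path** if, in addition, this computation reads $p_k$ only along $X_k$.

A non-standard verifier uses *distribution modification*, as SpecTr-GBV does: its rows for the rest of $Y$ become the next iteration's target. For an on-path verifier, each such row may also use model rows along the part of $Y$ already generated.

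Let $\mathcal U$ be the set of strings $u$ with $1\le|u|\le L$ and $q(u)>0$. For a lossless verifier, put

$$
\mathrm{acc}(u)=\Pr(u\preceq Y,\ \tau\ge|u|),\qquad\text{so that}\qquad \mathbb E[\tau]=\sum_{u\in\mathcal U}\mathrm{acc}(u).
$$

### 3.2 Block Verification

We use greedy block verification (GBV) and block verification (BV), both due to Sun et al. (2024). Appendix A recalls the procedures and proves the following lemma.

**Lemma 3.1 (Single-Draft Verification).** *For one draft with law $r$, GBV and BV are lossless and on-path, and BV is standard. They satisfy*

$$
\mathrm{acc}_{\rm GBV}(u)=\min\{r(u),q(u)\},\qquad 
\mathrm{acc}_{\rm BV}(u)=q(u)\min_{w\preceq u}\frac{r(w)}{q(w)}.
$$

### 3.3 SpecTr-GBV

We do not rely on the theorems of Lin et al. (2026). Two examples with $L=1$, $K=2$ and $p=(\frac12,\frac12)$ explain why.

First, their Algorithm 1, as printed, does not attain (1). For $q=p$, it accepts each distinct drafted token it examines with probability $2/3$. Hence $\mathbb E[\tau]=\frac23+\frac13\cdot\frac12\cdot\frac23=\frac79$, whereas $\mathrm{Bound}(2)=1$.

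Second, (1) is not an upper bound for all verifiers. For $q=(\frac34,\frac14)$, output the first vocabulary symbol whenever it is drafted, and the second otherwise. This is lossless and always accepts, whereas $\mathrm{Bound}(2)=\frac{11}{12}$.

## 4 Methodology

### 4.1 Maximum Acceptance Length with Independent Draft Sequences

**Definition 4.1 (Optimal Acceptance Length).** $\mathrm{OPT}$ is the maximum of $\mathbb E[\tau]$ over all lossless verifiers, with unrestricted access to the models. $\mathrm{OPT}^\circ$ is the maximum over the standard ones.

Thus $\mathrm{OPT}$ is the largest expected length of a common prefix of $Y$ and some draft, over *all* couplings of $p_1\otimes\dots\otimes p_K$ with $q$.

For nonempty $A\subseteq[K]$, put $P_A(u)=\sum_{k\in A}p_k(u)$ and $\bar p_A=P_A/|A|$. The law $\bar p_A$ is a mixture of sequence distributions. We omit the subscript when $A=[K]$.

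### 4.2 MixBV

The first step releases the mass of a draft law gradually, favoring the prefixes that a reference law needs.

**Lemma 4.2 (Filling).** *For laws $p,g$ on $\Omega^L$, there are measures $F_v=F_v[p,g]$ on $\Omega^L$, indexed by $v\in[0,1]$, with the following properties.*

1. *$F_v$ has total mass $v$, and $F_v(u)$ is continuous and nondecreasing in $v$, from $0$ to $p(u)$.*
2. *For every prefix $u$, $\ \min\{p(u),v\,g(u)\}\le F_v(u)\le p(u)$.*
3. *The values $F_v(ux)$, $x\in\Omega$, depend only on $v$ and on $p(wy),g(wy)$ for $w\preceq u$ and $y\in\Omega$.*

The *rank* of a sequence $x$ under $F[p,g]$ is a random number $V$ with distribution function $v\mapsto F_v(x)/p(x)$. If $X\sim p$, then

$$
\Pr(X=x,\ V\le v)=F_v(x). \tag{2}
$$

In particular, $V$ is uniform on $[0,1]$.

Both selection rules begin with a uniformly random permutation $\sigma$ of $[K]$. Put

$$
A_n=\{\sigma(1),\dots,\sigma(n)\},\qquad Z_n=X_{\sigma(n)}.
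$$

We scan the positions in the order $n=K,\dots,1$, so $A_n$ is the pool remaining at position $n$.

> **Algorithm 1: MixBV-R (rank rule)**
>
> 1. For each $n$, draw the rank $V_n$ of $Z_n$ under $F[\bar p_{A_n},q]$, using fresh randomness.
> 2. Let $N$ be the position of the smallest rank, and let $s$ be the second smallest rank.
> 3. Run GBV or BV on $Z_N$ with draft law $r=F_s[\bar p_{A_N},q]/s$.

The second rule aims at one fixed draft law $m$. Define

$$
m=K\,F_{1/K}[\bar p,q],\qquad m_A=|A|\,F_{1/|A|}[\bar p_A,m].
$$

The reference law in the second definition is $m$. By Lemma 4.2, these are probability laws satisfying, on every prefix,

$$
\min\{P,q\}\le m\le P,\qquad \min\{P_A,m\}\le m_A\le P_A. \tag{3}
$$

On full sequences, put $h=m/P$ and $h_A=m_A/P_A$. These ratios are evaluated only where their denominators are positive.

> **Algorithm 2: MixBV-L (leave-one-out rule)**
>
> 1. Draw independent uniforms $\eta_1,\dots,\eta_K$ on $[0,1]$.
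> 2. Let $N$ be the largest $n$ with $\eta_{\sigma(n)}<h(Z_n)$. Call $k=\sigma(N)$ the candidate.
> 3. Veto the candidate if $\eta_{\sigma(n)}<h_{A_n\setminus\{k\}}(Z_n)$ for some $n>N$.
> 4. If there is a candidate and no veto, run GBV or BV on $X_k$ with draft law $m$. Otherwise set $\tau=0$ and sample from $q$.

The veto retests the previously scanned drafts as if the candidate's model were absent. This makes every draft's chance of surviving the competition exactly $1/2$, whatever the models do elsewhere.

**Theorem 4.3 (Distribution Preservation).** *Both rules are lossless and on-path. With BV they are standard. Given the rows along the drafts, an iteration takes $O\big(KL|\Omega|(K+\log|\Omega|)\big)$ real arithmetic operations.*

Lemma 4.2 and Theorem 4.3 are proved in Appendix A.

## 5 Theoretical Analysis

For $q(u)>0$, put $t_k(u)=p_k(u)/q(u)$ and $T(u)=\sum_kt_k(u)$. Define

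$$
C(u)=q(u)\min\{1,T(u)\},\qquad C^\circ(u)=q(u)\min_{w\preceq u}\min\{1,T(w)\}.
$$

We start with the multi-draft form of the upper bounds in Sun et al. (2024).

**Lemma 5.1 (Upper Bound).** *Every lossless verifier has $\mathrm{acc}(u)\le C(u)$. Every standard lossless verifier has $\mathrm{acc}(u)\le C^\circ(u)$. Both bounds also hold for dependent drafts with marginals $p_1,\dots,p_K$.*

For $t\in[0,\infty)^K$, let $\bar t$ be its average, and put

$$
\delta(t)=\frac{\big(\sum_k(t_k-\bar t)^2\big)^{1/2}}{\sum_kt_k},\qquad 
\Phi(t)=\max\Big\{\frac12,\ 1-4\delta(t)\Big\}\,\phi_K(\bar t),
$$

with $\Phi(0)=0$.

**Theorem 5.2 (MixBV-R Acceptance Length).** *For arbitrary $p_1,\dots,p_K$, MixBV-R with GBV satisfies*

$$
\mathrm{acc}(u)\ge q(u)\,\Phi(t(u))\qquad\text{for every }u\in\mathcal U.
$$

*If the drafters are identical, equality holds and $\mathbb E[\tau]=\mathrm{Bound}(K)$. With BV, the inequality holds with $t_k(u)$ replaced by $\min_{w\preceq u}t_k(w)$.*

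**Remark 5.3.** Suppose each distinct model supplies at least $d$ drafts. Then $t_k\le T/d$, so $\delta\le d^{-1/2}$. The guarantee is therefore within a factor $1-4/\sqrt d$ of (1) evaluated at $\bar p$, however different the models are.

Since $\phi_K(x)\ge(1-1/e)\min\{1,Kx\}$, MixBV-R with GBV always attains $\frac{1-1/e}{2}\,\mathrm{OPT}$. The second rule attains the optimal constant.

**Theorem 5.4 (MixBV-L Acceptance Length).** *For arbitrary $p_1,\dots,p_K$, MixBV-L with GBV has $\mathrm{acc}(u)=C(u)/2$ for every $u\in\mathcal U$. Hence*

$$
\mathbb E[\tau]=\frac12\sum_{u\in\mathcal U}\min\Big\{q(u),\ \sum_{k=1}^Kp_k(u)\Big\}\ \ge\ \frac12\,\mathrm{OPT}.
$$

*With BV, it has $\mathrm{acc}(u)=C^\circ(u)/2$, and hence $\mathbb E[\tau]\ge\frac12\,\mathrm{OPT}^\circ$.*

**Theorem 5.5 (Optimality).** *Let $K\ge2$ and $|\Omega|=\lceil\sqrt L\rceil+1$.*

*(a) For every lossless on-path verifier, there are models with $\mathrm{OPT}^\circ>0$ and*
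$$\mathbb E[\tau]\le\Big(\frac12+\frac5{\sqrt L}\Big)\mathrm{OPT}^\circ .$$

*(b) For every lossless own-path verifier, there are models with $\mathrm{OPT}^\circ>0$ and*
$$\mathbb E[\tau]\le\Big(\frac1K+\frac{K+4}{2\sqrt L}\Big)\mathrm{OPT}^\circ .$$

*Both statements allow the verifier to use distribution modification.*

Take the worst case over block lengths, vocabularies and models, and recall that $\mathrm{OPT}^\circ\le\mathrm{OPT}$. Then **for every $K\ge2$, the best on-path ratio is exactly $1/2$**. This holds for general verifiers against $\mathrm{OPT}$, and for standard verifiers against $\mathrm{OPT}^\circ$.

The best own-path ratio against $\mathrm{OPT}$ is exactly $1/K$, because GBV on a uniformly chosen draft has $\mathrm{acc}(u)\ge C(u)/K$. Part (b) covers the recursive rejection rule of Miao et al. (2024). MixBV-L therefore improves its worst-case ratio by a factor of at least $K/2$.

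**Remark 5.6.** MixBV-L discards all drafts half of the time. With GBV this can be avoided. In Algorithm 1, let $N$ be the largest $n$ with $V_n<1/n$, as in reservoir sampling, and take $s=1/N$. This variant is lossless, always selects a draft, and has $\mathrm{acc}(u)\ge C(u)/2$.

Appendix B proves Lemma 5.1, Theorems 5.2 and 5.4, and Remark 5.6. Appendix C proves Theorem 5.5.

## 6 Conclusions

Multi-draft block verification does not require identical drafters. The SpecTr-GBV formula extends to arbitrary independent drafts with a loss controlled by their disagreement, and the optimal on-path ratio against all couplings is $1/2$.

These results concern acceptance length in one iteration, and we report no experiments. MixBV needs no extra target evaluations, but every draft model must score every draft. Our setting also fixes which model supplies each draft. A system that can instead draw every draft independently from $\bar p$ falls under the identical case of Theorem 5.2.

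## A Proof of Theorem 4.3

### A.1 Proof of Lemma 3.1

Let $a(u)$ be either expression in the lemma. Set $a(u)=0$ when $q(u)=0$ or $|u|=L+1$. In both cases $a(\emptyset)=1$, $a\le\min\{r,q\}$, and

$$
e(u):=a(u)-\sum_xa(ux)\ge0.
$$

Given $X\sim r$, mark each prefix $u$ of $X$ independently with probability $e(u)/(r(u)-a(u)+e(u))$, where $0/0=0$. Let $X^\tau$ be the longest marked prefix.

We show by backward induction that $\Pr(u\preceq X,\tau\ge|u|)=a(u)$. By the claim for the children of $u$, the probability that $u\preceq X$ and a longer prefix is marked is $a(u)-e(u)$. This also holds at depth $L$, where both sides vanish. The probability that $u\preceq X$ and no longer prefix is marked is then $r(u)-a(u)+e(u)$. Hence $\Pr(X^\tau=u)=e(u)$, which proves the claim. At the root, it shows that some prefix is marked almost surely.

Set $Y^\tau=X^\tau$. We extend $Y$ so that

$$
\Pr(u\preceq Y,\ \tau<|u|)=q(u)-a(u). \tag{4}
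$$

This holds at the root, and at depth $L+1$ it says that $Y\sim q$.

*GBV.* At each $u$ with $|u|\ge\tau$, draw $x$ with probability proportional to $q(ux)-a(ux)$. The normalizer is $q(u)-a(u)+e(u)$, which by (4) equals $\Pr(u\preceq Y,\tau\le|u|)$. So (4) holds at $ux$.

*BV.* At $u=X^\tau$, draw $x$ with probability proportional to $a(u)q(x\mid u)-a(ux)$. These weights are nonnegative and sum to $e(u)$. Draw all later tokens from $q$. The left side of (4) at $ux$ is then

$$
(q(u)-a(u))\,q(x\mid u)+a(u)\,q(x\mid u)-a(ux)=q(ux)-a(ux).
$$

Both procedures read rows only along $X$ and the generated part of $Y$. ∎

### A.2 Proof of Lemma 4.2

Set $F_v(\emptyset)=v$. Given $z=F_v(u)\in[0,p(u)]$, divide it among the children of $u$ as follows. Let $S=\{x:g(ux)>0\}$ and $z_0=\sum_{x\in S}p(ux)$.

- If $z\le z_0$, give child $x$ the share $\min\{p(ux),\lambda g(ux)\}$, with $\lambda\ge0$ chosen so that the shares sum to $z$. All such $\lambda$ give the same shares.
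- If $z>z_0$, give each $x\in S$ the share $p(ux)$. Divide $z-z_0$ among the other children in proportion to $p(ux)$.

The shares are at most $p(ux)$, are nondecreasing in $z$, and sum to $z$. They are therefore continuous in $z$, and all equal $p(ux)$ when $z=p(u)$. This proves properties 1 and 3 and the upper bound in property 2.

The lower bound holds at the root. Suppose it holds at $u$. If $z=p(u)$, every child receives $p(ux)$ and we are done. Otherwise,

$$
z\ge v\,g(u)\ge z':=\sum_x\min\{p(ux),v\,g(ux)\}.
$$

The shares of $z'$ are those given by $\lambda=v$. Monotonicity gives the lower bound at each child. ∎

### A.3 The rank rule

Let $\mathcal F_n$ be generated by $(\sigma(j),Z_j,V_j)_{j>n}$. It determines $A_n$. Each $V_j$ is computed from $Z_j$, $A_j$, the fixed models and fresh randomness. So, given $\mathcal F_n$, the label $\sigma(n)$ is uniform on $A_n$, and independently the drafts with labels in $A_n$ retain their product law.

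Thus $Z_n$ has conditional law $\bar p_{A_n}$, and (2) gives

$$
\Pr(Z_n=x,\ V_n\le v\mid\mathcal F_n)=F_v[\bar p_{A_n},q](x). \tag{5}
$$

Summing over $x$ shows that $V_n$ is uniform and independent of $\mathcal F_n$. Consequently all ranks are i.i.d. uniform, and $(V_1,\dots,V_{n-1})$ is independent of $\mathcal F_{n-1}$.

Let $\mathcal G_n$ be generated by $\mathcal F_n$ and $V_1,\dots,V_{n-1}$. Since $\mathcal F_{n-1}$ contains $\mathcal F_n$ and determines $(Z_n,V_n)$, equation (5) also holds given $\mathcal G_n$. The threshold $s_n=\min_{j\ne n}V_j$ is $\mathcal G_n$-measurable. Almost surely, $N=n$ exactly when $V_n<s_n$. Therefore

$$
\Pr(N=n,\ Z_n=x\mid\mathcal G_n)=F_{s_n}[\bar p_{A_n},q](x). \tag{6}
$$

Given $\mathcal G_n$ and $N=n$, the selected draft thus has exactly the law $r$ used in Algorithm 1. By Lemma 3.1, $Y\sim q$ under this conditioning, and hence unconditionally.

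### A.4 The leave-one-out rule

We prove that

$$
\Pr(\text{draft }k\text{ is selected},\ X_k=x)=\tfrac12\,p_k(x)\,h(x). \tag{7}
$$

Fix $k$ and consider the following experiment. Scan the labels in the order $\sigma(K),\sigma(K-1),\dots$. Before each step, let $A$ be the set of unscanned labels other than $k$.

- If the next label is $k$, stop with *success*.
- If it is $j\ne k$ and $\eta_j<h_A(X_j)$, stop with *failure*.
- Otherwise continue.

The experiment is independent of $(X_k,\eta_k)$.

Condition on any history after which it is still running, with $|A|=d\ge1$. The next label is uniform among $d+1$ labels, and their drafts and uniforms have not been inspected. So the next step is a success with probability $1/(d+1)$. It is a failure with probability

$$
\frac1{d+1}\sum_{j\in A}\sum_xp_j(x)\,h_A(x)=\frac1{d+1}\sum_xm_A(x)=\frac1{d+1}.
$$

Success and failure are thus equally likely at every such step. The experiment starts at $d=K-1\ge1$, and at $d=1$ it stops with probability one. Its success probability is therefore exactly $1/2$.

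If Algorithm 2 selects $k$, then the experiment succeeds and $\eta_k<h(X_k)$. For the converse, (3) gives

$$
h_A\ge\min\{1,m/P_A\}\ge m/P=h.
$$

So on success, no label scanned before $k$ passes the test in step 2. If also $\eta_k<h(X_k)$, then $k$ is the candidate and is not vetoed. Independence now gives (7).

Summing (7) over $k$ gives $m(x)/2$. So a draft is selected with probability $1/2$, and its conditional law is $m$. In that case $Y\sim q$ by Lemma 3.1. In the other case $Y\sim q$ by construction.

### A.5 Information and cost

Both rules are on-path by property 3 of Lemma 4.2, applied twice for $m_A$. With BV, all tokens after the correction token come from $q$, so the rules are standard.

Each rule evaluates $O(K)$ fillings, each along one path of length $L$. At a node, forming the mixture costs $O(K|\Omega|)$. Sorting the ratios $p(ux)/g(ux)$ then determines the piecewise linear share maps. A rank is sampled by drawing a uniform point of $(0,p(x))$ and inverting these maps from the leaf to the root. This gives the stated cost. ∎

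## B Proofs of Theorems 5.2 and 5.4

### B.1 Proof of Lemma 5.1

Accepting $u$ requires that $u\preceq Y$ and that $u\preceq X_k$ for some $k$. A union bound gives $\mathrm{acc}(u)\le\min\{q(u),P(u)\}=C(u)$.

Now let the verifier be standard, and let $\emptyset\ne w\preceq u$. When $\tau<|w|$, the tokens after position $|w|$ follow $q$. Hence

$$
q(u)\ge\mathrm{acc}(u)+\Pr(u\preceq Y,\ \tau<|w|)=\mathrm{acc}(u)+\big(q(w)-\mathrm{acc}(w)\big)\frac{q(u)}{q(w)}.
$$

Thus $\mathrm{acc}(u)/q(u)\le\mathrm{acc}(w)/q(w)\le\min\{1,T(w)\}$. The empty prefix adds no constraint, since $T(\emptyset)=K$. ∎

### B.2 Proof of Theorem 5.2

For any $t\in[0,\infty)^K$, let $\bar t_A$ be its average over $A$, and define

$$
R(t)=\sum_{n=1}^K\mathbb E\min\{s_n,\bar t_{A_n}\}.
$$

Property 2 of Lemma 4.2 gives $\min\{F_s[p,q](u),s\,q(u)\}=\min\{p(u),s\,q(u)\}$. With (6) and Lemma 3.1, this shows that GBV yields

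$$
\mathrm{acc}(u)=q(u)\,R(t(u)). \tag{8}
$$

For BV, put $t^\circ_k=\min_{w\preceq u}t_k(w)$. For each $w\preceq u$, property 2 gives $F_s[\bar p_A,q](w)/q(w)\ge\min\{s,\bar t^\circ_A\}$. Hence $\mathrm{acc}(u)\ge q(u)R(t^\circ)$.

It remains to prove $R(t)\ge\Phi(t)$ for $t\ne0$. Put

$$
T=\sum_kt_k,\qquad x=\min\{\bar t,1\},\qquad H_n=\min\{s_n,\bar t\}=\int_0^x\mathbf 1\{s_n>v\}\,dv.
$$

Since the ranks are i.i.d. uniform,

$$
\sum_n\mathbb E H_n=K\int_0^x(1-v)^{K-1}dv=\phi_K(\bar t). \tag{9}
$$

If all $t_k$ are equal, then $R(t)$ equals (9), which proves the claim for identical drafters. In general,

$$
\min\{s_n,\bar t_{A_n}\}\ge H_n\min\{1,\bar t_{A_n}/\bar t\}. \tag{10}
$$

The variables $s_n$ and $A_n$ may be dependent. Both estimates below allow for this.

**The factor $1/2$.** We have $\min\{1,\bar t_{A_n}/\bar t\}\ge\sum_{k\in A_n}t_k/T$. By (10),

$$
R(t)\ge\sum_k\frac{t_k}{T}\int_0^x\sum_n\Pr(s_n>v,\ k\in A_n)\,dv. \tag{11}
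$$

Fix $k$ and $v$, and put $y=1-v$. Given $\mathcal F_j$, the event $\sigma(j)=k$ has probability at most $1/j$, and the event $V_j\le v$ has probability $v$. Apply this for $j=K,\dots,n+1$, and then use the independence of $V_1,\dots,V_{n-1}$ from $\mathcal F_n$. This gives

$$
\Pr(s_n>v,\ k\in A_n)\ge y^{n-1}\prod_{j=n+1}^K(y-1/j)_+ .
$$

Let $S_\ell=\sum_{n=1}^\ell y^{n-1}\prod_{j=n+1}^\ell(y-1/j)_+$. We claim that $S_\ell\ge(\ell+1)y^\ell/(1+y)$. This holds for $S_1=1$. Inductively,

$$
S_\ell=y^{\ell-1}+\Big(y-\frac1\ell\Big)_+S_{\ell-1}\ \ge\ y^{\ell-1}+\Big(y-\frac1\ell\Big)\frac{\ell\,y^{\ell-1}}{1+y}=\frac{(\ell+1)y^\ell}{1+y}.
$$

Each integral in (11) is therefore at least

$$
\frac12\int_0^x(K+1)(1-v)^K\,dv=\frac12\phi_{K+1}(\bar t)\ge\frac12\phi_K(\bar t).
$$

**The factor $1-4\delta$.** Let $\Delta_n=|1-\bar t_{A_n}/\bar t|$, which is $\mathcal F_n$-measurable. The set $A_n$ is a uniform $n$-subset of $[K]$. The variance formula for sampling without replacement gives

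$$
\mathbb E\Delta_n^2\le\frac{\sum_k(t_k-\bar t)^2}{nK\bar t^{\,2}}=\frac{K\delta^2}{n},\qquad \delta=\delta(t).
$$

By independence of the first $n-1$ ranks from $\mathcal F_n$, followed by Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb E\big[\mathbf 1\{s_n>v\}\Delta_n\big]
&=(1-v)^{n-1}\,\mathbb E\big[\mathbf 1\{V_j>v\ \forall j>n\}\,\Delta_n\big]\\
&\le(1-v)^{n-1+(K-n)/2}\,\delta\sqrt{K/n}\\
&\le(1-v)^{(K-1)/2}\,\delta\sqrt{K/n}.
\end{aligned}
$$

Now $\sum_{n\le K}\sqrt{K/n}\le2K$, and

$$
\int_0^x(1-v)^{(K-1)/2}dv=\frac{2\big(1-(1-x)^{(K+1)/2}\big)}{K+1}\le\frac{2\,\phi_K(\bar t)}{K+1}.
$$

By (9) and (10), $R(t)\ge\phi_K(\bar t)-\sum_n\mathbb E[H_n\Delta_n]\ge(1-4\delta)\,\phi_K(\bar t)$. ∎

### B.3 Proof of Theorem 5.4

By Appendix A.4, $\mathrm{acc}(u)$ is half the value in Lemma 3.1 with $r=m$. By (3),

$$
\min\{1,m(w)/q(w)\}=\min\{1,T(w)\}\qquad\text{whenever }q(w)>0.
$$

For GBV this gives $C(u)/2$. For BV, the minimum over $w\preceq u$ includes $m(\emptyset)/q(\emptyset)=1$, so it gives $C^\circ(u)/2$. Sum over $u$ and apply Lemma 5.1. ∎

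### B.4 Proof of Remark 5.6

The position $N$ exists because $V_1<1$ almost surely. Let $E_n$ be the event that $V_j\ge1/j$ for all $j>n$, and put $s_n=\mathbf 1_{E_n}/n$. This threshold is $\mathcal G_n$-measurable, and $N=n$ exactly when $V_n<s_n$. So (6), losslessness and (8) hold as before.

The conditional union bound of Appendix B.2 gives

$$
\Pr(E_n,\ k\in A_n)\ge\prod_{j=n+1}^K\Big(1-\frac2j\Big)=\frac{n(n-1)}{K(K-1)}.
$$

For $T>0$ we have $\min\{1/n,\bar t_{A_n}\}\ge\frac1n\min\{1,T\}\sum_{k\in A_n}t_k/T$. Hence

$$
R(t)\ge\min\{1,T\}\sum_{n=1}^K\frac{n-1}{K(K-1)}=\frac12\min\{1,T\}.\qquad∎
$$

## C Proof of Theorem 5.5

Let $M=\lceil\sqrt L\rceil$, so that $\sqrt L\le M\le2\sqrt L$, and let $\Omega=\{0,1,\dots,M\}$. In every instance below, the target draws its first token uniformly from $[M]$ and emits $1$ after every nonempty string. Every draft row emits $0$ unless stated otherwise.

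The idea is that losslessness fixes how often a draft's first token is output, however good that draft later turns out to be.

### C.1 On-path verifiers

Let $p_1$ and $p_2$ draw their first token uniformly from $[M]$. The other drafters always emit $0$. For $i\in\{1,2\}$ and $b\in[M]$, define two instances.

- In $I(i,b)$, model $p_i$ emits $1$ after the one-token string $b$. Model $p_{3-i}$ emits $1$ after each one-token string $b'\in[M]\setminus\{b\}$.
- The instance $I^+(i,b)$ is the same, except that $p_i$ also emits $1$ after every string $b1^j$ with $j\ge1$.

Let $\theta(i,b)=\Pr\big(Y^{(1)}=X_i^{(1)}=b\big)$ in $I(i,b)$.

**Step 1: some $\theta(i,b)$ is small.** Take $b\ne b'$ and condition on $X_1^{(1)}=b$ and $X_2^{(1)}=b'$. The instances $I(1,b)$ and $I(2,b')$ then give the same drafts and the same rows along them. Indeed, in both instances $p_1$ is the only drafter emitting $1$ after $b$, and $p_2$ is the only one emitting $1$ after $b'$.

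So the conditional probability of $Y^{(1)}=b$ in the first instance and that of $Y^{(1)}=b'$ in the second sum to at most $1$. For $b=b'$, bound the corresponding sum by $2$. Summing over all pairs gives

$$
\sum_{i,b}\theta(i,b)\le\frac{M(M-1)+2M}{M^2}=1+\frac1M .
$$

Fix $(i,b)$ with $M\theta(i,b)\le\frac12+\frac1{2M}$.

**Step 2: this probability is the same in $I^+(i,b)$.** The two instances differ only at the strings $b1^j$ with $j\ge1$. No draft reaches these strings when $X_i^{(1)}\ne b$. Hence $\Pr\big(Y^{(1)}=b,\ X_i^{(1)}\ne b\big)$ is the same in both instances. Losslessness gives $\Pr(Y^{(1)}=b)=1/M$ in both. Subtracting proves the claim.

**Step 3: comparison with the optimum.** In $I^+(i,b)$, a draft can share three tokens with $Y$ only if $Y^{(1)}=X_i^{(1)}=b$. Thus $\mathbb E[\tau]\le2+L\,\theta(i,b)$.

Ordinary speculative sampling on draft $i$ alone accepts all $L$ tokens whenever $X_i^{(1)}=b$. It is standard, so $\mathrm{OPT}^\circ\ge L/M$. Therefore

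$$
\frac{\mathbb E[\tau]}{\mathrm{OPT}^\circ}\le\frac{2M}{L}+\frac12+\frac1{2M}\le\frac12+\frac5{\sqrt L}.
$$

### C.2 Own-path verifiers

In the instance $J$, all $K$ drafters draw their first token uniformly from $[M]$ and then emit $0$. Let $\theta(i,b)=\Pr\big(Y^{(1)}=X_i^{(1)}=b\big)$ in $J$.

The number of drafts starting with $Y^{(1)}$ is at most one plus the number of pairs of drafts with equal first tokens. Hence $\sum_{i,b}\theta(i,b)\le1+\binom K2/M$. Fix $(i,b)$ with $M\theta(i,b)\le\frac1K+\frac K{2M}$.

Form $J^+$ by letting $p_i$ emit $1$ after every string $b1^j$ with $j\ge0$. An own-path verifier sees no change unless $X_i^{(1)}=b$. As in Step 2, it follows that $\theta(i,b)$ is the same in $J^+$.

In $J^+$, we have $\mathbb E[\tau]\le1+L\,\theta(i,b)$ and $\mathrm{OPT}^\circ\ge L/M$. Therefore

$$
\frac{\mathbb E[\tau]}{\mathrm{OPT}^\circ}\le\frac ML+\frac1K+\frac K{2M}\le\frac1K+\frac{K+4}{2\sqrt L}.\qquad∎
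$$
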